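# Overloading ADD: Sharp Error Rates and Simplex Watermarks When Bits Outnumber Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ADD watermark of Luo and Ding adds one signed vector per message bit to an image and reads each bit from the sign of an inner product. Its theory assumes fewer bits than free dimensions, and the learned vectors are then orthogonal. We study $K$ uniformly random bits in $N<K$ dimensions. Write $s=K-N$ and $b=K/s$. With unrestricted energy, the least expected number of wrong bits is of order $s2^{-b}$, and the least probability of a wrong message is of order $\min\{1,s2^{-b}\}$, uniformly in $K$ and $N$. At any sufficiently small fixed error level, ADD therefore carries $N+(1+o(1))N/\log_2N$ bits. For Gaussian images and a per-bit energy budget proportional to $b$, we find the optimal error exponent as $b\to\infty$. Mutually orthogonal regular simplices attain it, and incoherent tight frames do not. Finally, for the exponential loss without distortions, these simplex configurations are, up to signs, exactly the minimizers of the ADD population objective. This holds when $b$ is an integer, the penalty $\beta$ satisfies $1\ll\log(1/\beta)\ll b$, the noise variance is below 2, and the image subspace has large enough variance.

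*Keywords:* Multi-bit Watermarking, Capacity, Large Deviations, Tight Frames

## 1 Introduction

A multi-bit watermark identifies the source of an image, so the number of bits it carries limits how many sources can be told apart. ADD (Luo and Ding, 2026) embeds $m\in\{\pm1\}^K$ by adding $\sum_km_kw_k$ to the image and recovers $m_k$ by correlating with $w_k$. Its authors model images in $\mathbb R^D$ as lying near a subspace of dimension $d$. Assuming $K<D-d$, they prove that the population objective places the $w_k$ in the $N=D-d$ remaining directions and makes them mutually orthogonal.

Orthogonality is impossible once $K>N$, but the decoder does not need it. It only needs each inner product to have the right sign for most messages. This raises two questions. How far beyond $N$ bits can ADD go, and what does training produce there?

Existing work does not settle either question. In multiuser communication, equal-norm tight frames minimize the variance of the interference between bits (Welch, 1974; Viswanath et al., 1999). With Hoeffding's inequality, this yields about $N/(2\log N)$ extra bits. It gives no converse, because the variance of a sum of signs does not determine its tail. Error-free overloaded codes exist, but are decoded jointly (Alishahi et al., 2010). Recent results on feature superposition concern sparse inputs, either in the worst case (Garg et al., 2026) or for Gaussian dictionaries (Li et al., 2026). Borobia et al. (2026) relate interference variance and worst-case failure to leverage scores. Orthogonal groupings of vectors have been observed in sparse autoencoding models (Elhage et al., 2022), and orthogonal simplices arise for a different objective in the study of softmax codes (Alcala et al., 2026).

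We answer the first question with matching bounds. With $s=K-N$, $b=K/s$ and unrestricted energy, the optimal expected number of wrong bits is $\Theta(s2^{-b})$. The lower bound holds for every image distribution, and also when the decoder uses its own vectors and biases. For Gaussian images with a per-bit energy budget, we find the optimal exponent and show that tight frames with the same interference variance can have different exponents.

We answer the second question for large $b$ and small penalties. For the exponential loss, under the conditions of Theorem 4, we determine all population minimizers. For the hinge and logistic losses, with an exponentially small penalty and the watermark confined to the $N$ free directions, we obtain an approximate description.

The main idea is that linear dependencies among the $w_k$ force errors. Suppose $\sum_jv_jw_j=0$ with $v_k=\|v\|_\infty=1$. If the message is biased to have mean $v$, then bit $k$ equals $1$ while its signal has mean zero. Messages of this kind have probability at least of order $2^{-\|v\|^2}$, and much more unless the entries of $v$ are close to $0$ or $\pm1$. The least harmful dependencies are therefore $s$ disjoint groups of $b$ vectors, each summing to zero.

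Section 2 formulates the problem, Section 3 gives the construction, Section 4 states the results, and Section 5 concludes. All proofs are in the supplementary material that follows.

## 2 Problem Formulation of Overloaded Watermarking

Let $X\in\mathbb R^D$ be a random image, and let $m$ be uniform on $\{\pm1\}^K$ and independent of $X$. For a watermark $W=[w_1,\dots,w_K]$, ADD computes
$$\Gamma=W^\top(X+Wm),\qquad \widehat m_k=\operatorname{sign}(\Gamma_k),$$
with $\operatorname{sign}(0)=1$. We measure performance by
$$\mathrm{Err}=\sum_{k=1}^K\mathbb P(\widehat m_k\ne m_k),\qquad \mathrm{Fail}=\mathbb P(\widehat m\neq m).$$
The expected bit accuracy is $1-\mathrm{Err}/K$. Throughout, $K>N\ge1$, $s=K-N$, $b=K/s$, and $\log$ is the natural logarithm.

A *linear scheme in dimension $N$* decodes by the signs of $\Gamma=Mm+\xi$. Here $M$ is any $K\times K$ matrix of rank at most $N$, and $\xi$ is any random vector independent of $m$.

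**Example 1 (Few usable directions).** If the $w_k$ lie in an $N$-dimensional subspace, ADD is such a scheme, with $M=W^\top W$. It remains one if the verifier uses other vectors and adds biases.

**Example 2 (Downsampling).** If the watermarked image passes through a linear distortion $A$ of rank $N$, then $M=W^\top AW$ has rank at most $N$ for every $W$.

## 3 Simplex Watermarks

Partition $[K]$ into $s$ blocks of size $\lfloor b\rfloor$ or $\lceil b\rceil$. Give a block of size $n$ the vertices of a regular simplex centered at the origin, so that its Gram matrix is a positive multiple of $I_n-\mathbf 1\mathbf 1^\top/n$. Place different blocks in orthogonal subspaces. Each block uses $n-1$ dimensions, for a total of $N$.

We call this a *simplex watermark*. A *signed* simplex watermark is obtained by negating any subset of the components.

Apart from the contribution of the image, the score of a bit is proportional to the difference between that bit and its block average. It has the correct sign unless the whole block is constant, which has probability $2^{1-n}$. In that case all $n$ scores vanish. Shortening one vertex by the factor $1-1/n$ confines the damage to a single bit.

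For instance, 48 bits fit in 44 dimensions using four blocks of twelve. As the amplitude grows, the probability of a wrong message falls below $0.002$.

## 4 Theoretical Analysis

### 4.1 Limits of decoding

**Theorem 1 (Optimal error rates).** *There is an absolute constant $c>0$ such that the following hold for all $K>N\ge1$.*

*(i) Every linear scheme in dimension $N$ satisfies*
$$\mathrm{Err}\ge c\,s2^{-b},\qquad \mathrm{Fail}\ge c\min\{1,s2^{-b}\}.$$

*(ii) For every distribution of $X$, every $N$-dimensional subspace of $\mathbb R^D$ contains an ADD watermark with $\mathrm{Fail}\le\mathrm{Err}\le4s2^{-b}$.*

The constant $c$ from our proof is very small, and we have not optimized it. Let $K_\delta(N)$ be the largest $K$ for which some linear scheme in dimension $N$ has $\mathrm{Fail}\le\delta$.

**Corollary 1 (Capacity).** *For fixed $\delta\in(0,c)$ and $N\to\infty$,*
$$K_\delta(N)=N+\frac{N}{\log_2N-\log_2\log_2N+O_\delta(1)}.$$
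*The same formula holds if only ADD watermarks of rank at most $N$ are allowed, for any image distribution.*

Part (ii) of Theorem 1 places no limit on energy. To account for image quality, we use the image model of Luo and Ding without their restriction on $K$.

**Assumption 1.** $X\sim\mathcal N(0,\Sigma_0+\sigma^2I_D)$, where $\Sigma_0$ is positive semidefinite with range $\mathcal U$, its nonzero eigenvalues are at least $\Lambda>0$, and $N=\dim\mathcal U^\perp$.

For $|x|\le1$, define
$$H(x)=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x)=\sum_{n\ge1}h_nx^{2n},\qquad h_n=\frac1{2n(2n-1)}.$$

**Theorem 2 (Optimal exponent under an energy budget).** *Under Assumption 1 with $\sigma>0$, fix $\gamma>0$ and let $b\to\infty$.*

*(i) Over watermarks in $\mathcal U^\perp$ with $\max_k\|w_k\|^2\le\gamma\sigma^2b$,*
$$\inf\frac{\mathrm{Err}}K=e^{-(\mathcal E(\gamma)+o(1))b},\qquad \mathcal E(\gamma)=\min_{0\le x\le1}\Big\{H(x)+\frac\gamma2(1-x)^2\Big\}.$$
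*The simplex watermark with all squared norms equal to $\gamma\sigma^2b$ attains this exponent.*

*(ii) Tight frames of $\mathcal U^\perp$ with all squared norms equal to $\gamma\sigma^2b$ and largest absolute pairwise correlation $o(1/b)$ have the strictly smaller exponent $\gamma/(2+2\gamma)$.*

**Practical implication for the design.** As $\gamma\to\infty$, the two exponents tend to $\log2$ and $1/2$. Part (ii) covers equiangular tight frames whenever $s\to\infty$, since their absolute correlations equal $((b-1)(K-1))^{-1/2}$. Making the components as nearly orthogonal as possible is thus suboptimal at every $\gamma$.

### 4.2 Properties of the learned watermark

The division into blocks is necessary for near-optimal decoding.

**Theorem 3 (Near-optimal watermarks split into blocks).** *Let $b\to\infty$. Consider ADD watermarks of rank at most $N$, with any image distributions, such that $\mathrm{Err}\le s2^{-b+o(b)}$. Then there are $(1-o(1))s$ vectors $z\in\{0,\pm1\}^K$ with disjoint supports that satisfy, uniformly,*
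$$|\operatorname{supp}z|=(1+o(1))b,\qquad \operatorname{dist}(z,\ker W)^2=o(b).$$

If $W$ is whitened so that its nonzero singular values equal one, this distance is $\|\sum_jz_jw_j\|$. Almost all components thus fall into groups that nearly sum to zero after sign changes.

The population objective of ADD, without distortions, is
$$\mathcal L(W)=\mathbb E\sum_{k=1}^KV(m_k\Gamma_k)+\beta\sum_{k=1}^K\|w_k\|^2.$$

**Corollary 2 (Hinge and logistic losses).** *Under Assumption 1 with $\sigma$ fixed, let $V(t)=(1-t)_+$ or $V(t)=\log(1+e^{-t})$. Let $b\to\infty$ and $0<\beta\le2^{-b}$. Every minimizer of $\mathcal L$ over $(\mathcal U^\perp)^K$ has $\mathrm{Err}=O(b^5s2^{-b})$, and hence satisfies the conclusion of Theorem 3.*

The orthogonality theorem of Luo and Ding also covers the exponential loss. For this loss we obtain its exact counterpart in the overloaded case, with no constraint on $W$.

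**Theorem 4 (Exact minimizers).** *Under Assumption 1 with $\sigma^2<2$, let $V(t)=e^{-t}$ and $\kappa=1-\sigma^2/2$. There is a constant $C$, depending only on $\sigma$, with the following property. Suppose $b$ is an integer and*
$$C\le\log(1/\beta)\le b/C,\qquad \Lambda\ge C\log^2(1/\beta).$$
*Then the minimizers of $\mathcal L$ over $(\mathbb R^D)^K$ are exactly the signed simplex watermarks in $\mathcal U^\perp$ with $\|w_k\|^2=r_\star$ for all $k$, where $r_\star>0$ uniquely minimizes*
$$f(r)=e^{-\kappa r}\cosh^{b-1}\!\Big(\frac r{b-1}\Big)+\beta r.$$

**Remark 1 (Comparison with the orthogonal case).** The conditions do not involve the number $s$ of blocks. The objective treats all bits symmetrically, yet for $s\ge2$ every minimizer partitions them. This happens even if $K\le D$, when an orthogonal watermark is available by entering the image subspace.

## 5 Conclusion

With unrestricted energy, ADD can reliably exceed its dimension by about $N/\log_2N$ bits, and no linear scheme does asymptotically better. The extra bits come from short disjoint dependencies among the components. In the regimes above, minimizing the population objective produces these dependencies.

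Two questions remain. First, Corollary 1 covers only small error levels, and we have not proved that $\mathrm{Fail}\to1$ when $s2^{-b}\to\infty$. Second, the exact minimizers for the hinge and logistic losses are unknown in the overloaded case.

## Supplementary Material

### A Biasing the message

Bounding the mass of a half-space in the cube through a biased product measure is a classical idea; see Dyer et al. (1992). We need a version that loses only a constant factor. It relies on the following inequality of Feige (2006): if $\zeta_1,\dots,\zeta_n$ are independent, nonnegative and have mean one, then $\mathbb P(\sum_j\zeta_j<n+1)\ge1/13$.

For $v\in[-1,1]^K$, let $\mu_v$ be the product measure on $\{\pm1\}^K$ with mean $v$. Its density with respect to the uniform measure is $f_v(m)=\prod_j(1+v_jm_j)$. For $\alpha>1$, the Rényi divergence of one biased sign from a fair sign is
$$R_\alpha(t)=\frac1{\alpha-1}\log\frac{(1+t)^\alpha+(1-t)^\alpha}2\in[0,\log2].$$
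Put $C_\alpha=2\cdot26^{1/(\alpha-1)}$.

**Lemma 1.** *Let $a\in\mathbb R^K$ and $v\in[-1,1]^K$. Let $\Omega$ be the set of messages with $\langle a,m-v\rangle\le0$ and with $m_j=v_j$ whenever $|v_j|=1$. There are $v'\in[-1,1]^K$, differing from $v$ in at most one coordinate, and a function $g$ supported on $\Omega$, such that*
$$0\le g\le f_{v'},\qquad g\le C_\alpha e^{\sum_jR_\alpha(v_j)},\qquad \mathbb Eg\ge1/26.$$
*In particular, $\mathbb P(\Omega)\ge(26C_\alpha)^{-1}e^{-\sum_jR_\alpha(v_j)}$.*

*Proof.* Consider the indices with $|v_j|<1$ and $a_j\ne0$. If there are none, take $v'=v$, so that $\mu_{v'}(\Omega)=1$.

Otherwise, let $j_*$ maximize $t_j=|a_j|+a_jv_j>0$ among them, and replace $v_{j_*}$ by $-\operatorname{sign}(a_{j_*})$ to obtain $v'$. Under $\mu_{v'}$, coordinate $j_*$ contributes exactly $-t_{j_*}$ to $\langle a,m-v\rangle$. For the other indices, the variables $1+a_j(m_j-v_j)/t_{j_*}$ are independent, nonnegative and have mean one. Feige's inequality gives $\mu_{v'}(\Omega)\ge1/13$.

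In both cases,
$$\mathbb E_{\mu_{v'}}f_{v'}^{\alpha-1}=e^{(\alpha-1)\sum_jR_\alpha(v_j')}\le\big(2e^{\sum_jR_\alpha(v_j)}\big)^{\alpha-1}.$$
By Markov's inequality, the set where $f_{v'}>C_\alpha e^{\sum_jR_\alpha(v_j)}$ has $\mu_{v'}$-measure at most $1/26$. Let $g$ equal $f_{v'}$ on the rest of $\Omega$, and zero elsewhere. ∎

**Lemma 2.** *For $|t|,|x|\le1$:*

*(i) $R_{5/4}(t)\le t^2\log2-t^2(1-t^2)/20$.*

*(ii) $H(xt)\le t^2H(x)\le t^2x^2\log2$.*

*(iii) For each $\delta>0$ there is $\alpha>1$ such that $R_\alpha(t)\le H(t)+\delta t^2$ on $[-1,1]$.*

*Proof.* For (i), put $q=t^2$. The series $e^{R_{5/4}(t)/4}=\sum_n\binom{5/4}{2n}q^n$ has nonnegative coefficients, begins with $1+5q/32$, and equals $2^{1/4}$ at $q=1$. Bounding $q^n$ by $q^2$ for $n\ge2$ gives
$$e^{R_{5/4}(t)/4}\le1+(2^{1/4}-1)q-0.0329\,q(1-q).$$
The second derivative of $2^{q/4}$ is at most $0.0358$ on $[0,1]$, so
$$2^{q/4}\ge1+(2^{1/4}-1)q-0.0179\,q(1-q).$$
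Hence $e^{R_{5/4}(t)/4}\le2^{q/4}(1-q(1-q)/80)$, and (i) follows by taking logarithms.

Part (ii) follows from the series for $H$ and $H(1)=\log2$.

For (iii), the functions $R_\alpha(t)/t^2$ extend continuously to $[-1,1]$. They decrease to the continuous function $H(t)/t^2$ as $\alpha\downarrow1$, so Dini's theorem applies. ∎

### B Finding many short dependencies

We work with the kernel, as Bukh and Cox (2020) do for nearly orthogonal vectors. We choose its basis by the greedy pivoting rule of Businger and Golub (1965).

Let $\mathcal K_1\subset\mathbb R^K$ be a subspace of dimension $s$. For $i=1,\dots,s$, let $P_i$ be the orthogonal projection onto $\mathcal K_i$, and let $k_i$ index a largest diagonal entry of $P_i$. Define
$$b_i=1/(P_i)_{k_ik_i},\qquad v^i=b_iP_ie_{k_i},\qquad \mathcal K_{i+1}=\{x\in\mathcal K_i:x_{k_i}=0\},$$
and put $P_{s+1}=0$.

Since $\mathcal K_{i+1}=\mathcal K_i\cap(v^i)^\perp$, the $v^i$ are orthogonal and the $k_i$ are distinct. Cauchy–Schwarz and $\operatorname{tr}P_i=s-i+1$ give
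$$v^i_{k_i}=\|v^i\|_\infty=1,\qquad\|v^i\|^2=b_i\le\frac K{s-i+1}.\tag{1}$$
Also $P_{i+1}=P_i-v^i(v^i)^\top/b_i$, so $b_1\le\dots\le b_s$.

Define
$$\Delta_i=\sum_j(v^i_j)^2\big(1-(v^i_j)^2\big),\qquad p_i=2^{-b_i}e^{\Delta_i/20},\qquad p=\sum_ip_i,$$
$$x_i=(b_i-b)_+,\qquad y_i=\big(\log(2^bp_i)\big)_+,\qquad Y=\frac1s\sum_iy_i.$$
The definitions and Jensen's inequality give
$$(b-b_i)_+\log2+\Delta_i/20\le x_i+y_i,\qquad Y\le\log(1+2^bp/s).\tag{2}$$

Let $T_i=\{j:(v^i_j)^2>4/5\}$. Comparing term by term,
$$\sum_{j\notin T_i}(v^i_j)^2+\sum_{j\in T_i}\big(1-(v^i_j)^2\big)\le5\Delta_i,\quad\text{and hence}\quad\big||T_i|-b_i\big|\le5\Delta_i.\tag{3}$$

Bound (1) alone would lose a factor of order $b$ in Theorem 1. The next lemma avoids this loss, using the fact that a dependency with small $\Delta_i$ uses up about $b_i$ coordinates.

**Lemma 3.** *(i) The sets $T_i$ with $b/2\le b_i\le2b$ are disjoint.*

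*(ii) Let $0<\varepsilon<1$ and $A_\varepsilon=(700/\varepsilon)e^{700/\varepsilon}$. If $A_\varepsilon Y\le b$, then $x_i\le A_\varepsilon Y$ for all $i\le\lceil(1-\varepsilon)s\rceil$.*

*(iii) $p\ge c_0s2^{-b}$ for an absolute constant $c_0>0$.*

*Proof.* (i) For $l<i$,
$$\frac{(v^i_j)^2}{b_i}\le(P_i)_{jj}\le(P_{l+1})_{jj}\le\frac{1-(v^l_j)^2}{b_l}.\tag{4}$$
Suppose $b_l,b_i\in[b/2,2b]$ and $j\in T_l\cap T_i$. Then the left side exceeds $2/(5b)$ and the right side is less than $2/(5b)$, a contradiction.

(ii) Suppose $0\le i<s$ and $b_l\le2b$ for all $l\le i$. Put $\mathcal J=\{l\le i:b_l\ge b/2\}$ and $b'=\min\{b_{i+1},3b\}$. Bound the diagonal of $P_{i+1}$ by (3) and (4) on the sets $T_l$ with $l\in\mathcal J$, and by $1/b'$ elsewhere. This gives
$$s-i\le\frac{K-\sum_{l\in\mathcal J}|T_l|}{b'}+\frac{10}b\sum_{l\in\mathcal J}\Delta_l.$$
Multiply by $b'$, apply (3), and subtract $b(s-i)=K-bi$:
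$$(b'-b)(s-i)\le bi-\sum_{l\in\mathcal J}b_l+35\sum_{l\in\mathcal J}\Delta_l\le\sum_{l\le i}\big[2(b-b_l)_++35\Delta_l\big].$$
The last step uses $b\le2(b-b_l)$ for $l\notin\mathcal J$. With $S_i=sY+\sum_{l\le i}x_l$, inequality (2) now yields
$$(s-i)\min\{x_{i+1},2b\}\le700\,S_i.\tag{5}$$

We prove the claim by induction, together with $S_i\le sY(1+700/(\varepsilon s))^i$. Suppose both hold up to some $i<(1-\varepsilon)s$. Then $b_l\le2b$ for $l\le i$, and (5) gives
$$\min\{x_{i+1},2b\}\le\frac{700\,S_i}{\varepsilon s}\le A_\varepsilon Y\le b.$$
The minimum is therefore $x_{i+1}$, and both statements follow for $i+1$.

(iii) We may assume $p<s2^{-b}$, so that $Y\le1$ by (2). Let $A=A_{1/2}$ and $i\le\lceil s/2\rceil$. If $b\ge A$, then (ii) gives $x_i\le A$. If $b<A$, then (1) gives $x_i\le b<A$. Hence $p\ge(s/2)2^{-b-A}$. ∎

### C Proofs for Section 4.1

**Proof of Theorem 1(i).** Apply Section B to an $s$-dimensional subspace of $\ker M$. Condition on $\xi$. Set $\epsilon_i=1$ if $\xi_{k_i}<0$, and $\epsilon_i=-1$ otherwise.

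Apply Lemma 1 with $\alpha=5/4$, $v=\epsilon_iv^i$, and $a$ equal to $\epsilon_i$ times row $k_i$ of $M$. Then $\langle a,v\rangle=0$. The resulting function $g_i$ is supported where $m_{k_i}=\epsilon_i$ and $\epsilon_i(Mm)_{k_i}\le0$. By the choice of $\epsilon_i$, bit $k_i$ is wrong on this set.

By Lemma 2(i), $g_i\le C_{5/4}/p_i$. Since $\mathbb Eg_i\ge1/26$ and the $k_i$ are distinct,
$$\mathrm{Err}\ge p/(26C_{5/4}).\tag{6}$$

For $i\ne l$, let $v'$ and $v''$ be the modified mean vectors supplied by Lemma 1. The original vectors were orthogonal, and at most two terms of their inner product have changed, each by at most 2. Thus
$$\mathbb Eg_ig_l\le\prod_j(1+v_j'v_j'')\le e^{\langle v',v''\rangle}\le e^4.$$
So $Z=\sum_ip_ig_i$ satisfies $\mathbb EZ\ge p/26$ and $\mathbb EZ^2\le e^4p^2+C_{5/4}\,p$. By Cauchy–Schwarz,
$$\mathrm{Fail}\ge\mathbb P(Z>0)\ge\frac p{26^2(e^4p+C_{5/4})}.$$
Neither bound depends on $\xi$, and Lemma 3(iii) completes the proof. ∎

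**Proof of Theorem 1(ii).** Take a simplex watermark in the given subspace. In a block of size $n\ge2$, multiply the first vertex by $a=1-1/n$. Then $(W^\top Wm)_k$ is a positive multiple of $z_k-\bar z$, where $z=(am_1,m_2,\dots,m_n)$ and $\bar z$ is its average.

Since $|\bar z|<1$, we have $m_k(z_k-\bar z)>0$ for every $k\ge2$. If the block is not constant, then also
$$m_1(z_1-\bar z)\ge a-\frac{a+n-3}n>0.$$
As $W$ is scaled up, a bit with a positive margin is correct with probability tending to one. The expected number of errors in the block therefore has limit superior at most $2^{1-n}$. This bound is trivial for $n=1$. Summing over the blocks gives at most $s2^{1-\lfloor b\rfloor}<4s2^{-b}$. ∎

**Proof of Corollary 1.** The quantity $s2^{-b}=(s/2)2^{-N/s}$ increases with $s$. For fixed $t$ and
$$s=\frac N{\log_2N-\log_2\log_2N+t}+O(1),$$
it tends to $2^{-t-1}$. Apply Theorem 1(ii) with $t$ sufficiently large, and Theorem 1(i) with $t=-2$. ∎

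**Proof of Theorem 2.** Write $G=W^\top W$. For a watermark in $\mathcal U^\perp$, we have $\xi_k=\langle w_k,X\rangle\sim\mathcal N(0,\sigma^2G_{kk})$.

*Lower bound.* Fix $x\in[0,1]$ and $\delta\in(0,1)$, and apply Section B to an $s$-dimensional subspace of $\ker W$. For $i\le\lceil\delta s\rceil$, (1) gives $b_i\le b/(1-\delta)$.

Let $k=k_i$. Use Lemma 1 with row $k$ of $G$, and with the mean vector having entry $1$ at $k$ and $xv^i_j$ elsewhere. By Lemma 2(ii) and (iii), for some $c_\delta>0$,
$$\mathbb P\big(m_k=1,\ (Gm)_k\le(1-x)G_{kk}\big)\ge c_\delta e^{-\sum_{j\ne k}H(xv_j^i)-\delta b_i}\ge c_\delta e^{-(H(x)+\delta)b_i}.\tag{7}$$
An error occurs if also $\xi_k<-(1-x)G_{kk}$. If $w_k\neq0$, this independent event has probability at least $\Phi(-(1-x)\sqrt{\gamma b})$, where $\Phi$ is the standard normal distribution function. If $w_k=0$, the bit is wrong with probability $1/2$.

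These bits form a fraction at least $\delta/b$ of all bits. Optimize over $x$, let $b\to\infty$, and then let $\delta\to0$.

*Simplices.* Put $r=\gamma\sigma^2b$. In a block of size $n$, the variable $m_k\Gamma_k/r$ is distributed as $1-U+Z/\sqrt{\gamma b}$. Here $U$ is the average of $n-1$ fair signs and $Z$ is an independent standard normal. The variable $U$ takes $n$ values, and Chernoff's bound gives $\mathbb P(U=x)\le e^{-(n-1)H(x)}$. So the error probability is at most
$$n\max_{|x|\le1}e^{-(n-1)H(x)-\gamma b(1-x)^2/2}=e^{-(\mathcal E(\gamma)+o(1))b}.$$

*Tight frames.* Here $G=r(I-P)/(1-1/b)$, where $P$ projects onto $\ker W$ and $P_{kk}=1/b$. For every $k$, the kernel vector $v=bPe_k$ has $v_k=1$ and $\|v\|^2=b$. Its other entries are $v_j=-(b-1)G_{kj}/r=o(1)$. Hence $\sum_{j\neq k}H(xv_j)=(1+o(1))bx^2/2$.

The first inequality in (7), applied to this $v$, shows that the exponent is at most
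$$\min_x\Big\{\frac{x^2}2+\frac\gamma2(1-x)^2\Big\}=\frac\gamma{2+2\gamma}.$$
Conversely, $m_k\Gamma_k/r-1$ is sub-Gaussian with variance proxy $1/(b-1)+1/(\gamma b)$, which gives the matching bound. This exponent is less than $\mathcal E(\gamma)$ because $H(x)>x^2/2$ for $x\ne0$. ∎

### D Proofs of Theorem 3 and Corollary 2

**Proof of Theorem 3.** Apply Section B to an $s$-dimensional subspace of $\ker W$. By (6) and (2), $Y=o(b)$. Let $\varepsilon\to0$ slowly enough that $A_\varepsilon Y=o(b)$.

By Lemma 3(ii) and Markov's inequality, at least $(1-2\varepsilon)s$ indices satisfy both $x_i\le A_\varepsilon Y$ and $y_i\le Y/\varepsilon$. For these indices, (2) gives $b_i=(1+o(1))b$ and $\Delta_i=o(b)$. Their sets $T_i$ are therefore disjoint by Lemma 3(i).

Let $z^i$ equal $\operatorname{sign}(v^i_j)$ on $T_i$ and zero elsewhere. By (3), $|T_i|=(1+o(1))b$ and $\|z^i-v^i\|^2\le5\Delta_i=o(b)$. ∎

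**Proof of Corollary 2.** Both losses are nonnegative and nonincreasing, are at most $\min\{e^{-t},1+|t|\}$, and are at least $\log2$ for $t\le0$. In particular, $\mathrm{Err}\le\mathcal L/\log2$.

Evaluate $\mathcal L$ at the simplex watermark in $\mathcal U^\perp$ with block Gram matrices $b^4(I_n-\mathbf 1\mathbf 1^\top/n)$. The margin $m_k\Gamma_k$ equals $m_k(W^\top Wm)_k$ plus an independent centered normal $\zeta$ of variance at most $\sigma^2b^4$.

With probability $2^{1-n}\le4\cdot2^{-b}$, the first term is zero and the expected loss is at most $1+\sigma b^2$. Otherwise the first term is at least $b^3$, and the expected loss is at most
$$e^{-b^3/2}+\mathbb E\big[(1+|\zeta|)\mathbf 1\{\zeta<-b^3/2\}\big]=o(2^{-b}).$$
The penalty is at most $Kb^42^{-b}$. Hence the minimum of $\mathcal L$ is $O(Kb^42^{-b})$, and $K=bs$. ∎

### E Proof of Theorem 4

In this section, $o(1)$ denotes a quantity that tends to zero as $C\to\infty$, uniformly under the hypotheses with $\sigma$ fixed. We use
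$$\log\cosh g\ge-xg-H(x)\qquad(|x|\le1),\tag{8}$$
with equality exactly when $x=-\tanh g$.

**Step 1: Parameters of the candidate.** The function $f$ is strictly convex, has $f'(0)<0$, and tends to infinity. So $r_\star>0$ is well defined. Put $\tau=\tanh(r_\star/(b-1))$. The equation $f'(r_\star)=0$ reads
$$(\kappa-\tau)\,e^{-\kappa r_\star}\cosh^{b-1}\big(r_\star/(b-1)\big)=\beta,$$
so $\tau<\kappa$. Define
$$\ell=\log(\kappa/\beta),\qquad\bar u=\frac\tau{\kappa-\tau},\qquad\rho=b\bar u.$$
Taking logarithms and using the equality case of (8),
$$\ell=\log(1+\bar u)+r_\star(\kappa-\tau)+(b-1)H(\tau).\tag{9}$$
It follows that $\tau^2\le2\ell/(b-1)=o(1)$, so $\bar u=o(1)$. Also $(b-1)H(\tau)\le(b-1)\tau^2\le r_\star\tau$. Therefore $\kappa r_\star=(1+o(1))\ell$ and
$$\kappa^2\rho=(1+o(1))\ell.\tag{10}$$

**Step 2: Splitting the bits.** Take any $W$ and put $G=W^\top W$. Let $Q$ be the Gram matrix of the projections of the $w_k$ onto $\mathcal U$, and let $\eta_k=w_k^\top\Sigma_0w_k/2\ge\Lambda Q_{kk}/2$. Direct integration gives $(\kappa/\beta)\mathcal L=\sum_kF_k$, where
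$$F_k=e^{E_k}+\kappa G_{kk},\qquad E_k=\ell+\eta_k-\kappa G_{kk}+\sum_{j\ne k}\log\cosh G_{kj}.$$

The projections of the $w_k$ onto $\mathcal U^\perp$ have at least $s$ independent linear dependencies. Apply Section B to an $s$-dimensional space of them. On this space, $Gv=Qv$.

Let $q$ be the number of indices with $b_i<4\rho/3$, and set
$$\mathcal I=[K]\setminus\{k_1,\dots,k_q\},\qquad P=P_{q+1},\qquad u_k=\rho P_{kk}.$$
The matrix $P$ is supported on $\mathcal I\times\mathcal I$. Moreover, $0\le u_k\le3/4$ and
$$\sum_{k\in\mathcal I}u_k+q\rho=s\rho=K\bar u.\tag{11}$$
Write $S=\sum_{k\in\mathcal I}(u_k-\bar u)^2$.

**Step 3: The bits in $\mathcal I$.** Use the tangent bound $e^{E_k}\ge(1+u_k)(1+E_k-\log(1+u_k))$. Then apply (8) with $x_{kj}=\kappa\rho P_{kj}/(1+u_k)$, which lies in $[-3/4,3/4]$. The result is
$$F_k\ge\psi(u_k)+\eta_k-\kappa\rho(GP)_{kk}-(1+u_k)\sum_{j\in\mathcal I}H(x_{kj}),\tag{12}$$
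where
$$\psi(u)=(1+u)\Big[1+\ell-\log(1+u)+H\Big(\frac{\kappa u}{1+u}\Big)\Big].$$
The last term of $\psi$ cancels the term $j=k$ in (12).

Since $\operatorname{tr}(GP)=\operatorname{tr}(QP)\le\sum_{k\in\mathcal I}Q_{kk}$, and $\Lambda/2\ge\kappa\rho+\kappa$ for large $C$,
$$\sum_{k\in\mathcal I}\big[\eta_k-\kappa\rho(GP)_{kk}\big]\ge\kappa\sum_{k\in\mathcal I}Q_{kk}.\tag{13}$$

To bound the last term of (12), put $\omega_{kj}=(\rho P_{kj})^2$. These weights are symmetric, with $\sum_j\omega_{kj}=\rho u_k$ and $\omega_{kj}\le u_ku_j$. Let $\phi_n(u)=u^{n-1}(1+u)^{1-2n}$. In the expansion of $\sum_{k,j}(1+u_k)H(x_{kj})$, the factor multiplying $h_n\kappa^{2n}$ is
$$\begin{aligned}\sum_{k,j}\omega_{kj}^n(1+u_k)^{1-2n}&\le\sum_{k,j}\omega_{kj}\phi_n(u_k)u_j^{n-1}\\&=\rho\sum_k\Big(\frac{u_k}{1+u_k}\Big)^{2n-1}-\frac12\sum_{k,j}\omega_{kj}\big(\phi_n(u_k)-\phi_n(u_j)\big)\big(u_k^{n-1}-u_j^{n-1}\big).\end{aligned}\tag{14}$$

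We have $\phi_n'(u)=u^{n-2}(1+u)^{-2n}(n-1-nu)$. On $[0,3/4]$, the product of differences in (14) is therefore:

- zero for $n=1$;
- nonnegative for $n\ge4$;
- at least $-(u_k-u_j)^2/10$ for $n=2,3$, because $\phi_2'\ge-0.1$ and $\phi_3'\ge-0.01$.

Also $\frac12\sum_{k,j}\omega_{kj}(u_k-u_j)^2\le2\rho\sum_ku_k(u_k-\bar u)^2\le\frac32\rho S$, and $h_2+h_3=7/60$. With $J(z)=\sum_nh_n\kappa^{2n}z^{2n-1}=H(\kappa z)/z$, summing over $n$ gives
$$\sum_{k,j\in\mathcal I}(1+u_k)H(x_{kj})\le\rho\sum_{k\in\mathcal I}J\Big(\frac{u_k}{1+u_k}\Big)+\frac{\kappa^2\rho S}{50}.\tag{15}$$

**Step 4: Convexity.** Define $\theta(u)=\psi(u)-\rho J(u/(1+u))$ on $[0,3/4]$, and write $z=u/(1+u)\le3/7$. The series for $J$ gives $J'(z)\ge\kappa^2/2$ and $J''(z)\le\kappa^2z/(1-z^2)$. Hence
$$\frac{d^2}{du^2}J(z)=(1-z)^4J''(z)-2(1-z)^3J'(z)\le-\kappa^2\frac{(1-z)^3}{1+z}\le-0.13\,\kappa^2.$$
The function $\psi''$ is bounded by an absolute constant, since $\ell$ enters $\psi$ only through an affine term. By (10), $\theta''\ge\kappa^2\rho/8$ for large $C$.

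Let $\lambda$ be the tangent line of $\theta$ at $\bar u$, so that $\theta(u)\ge\lambda(u)+\kappa^2\rho(u-\bar u)^2/16$. Combining this with (12), (13) and (15),
$$\sum_{k\in\mathcal I}F_k\ge\sum_{k\in\mathcal I}\big[\lambda(u_k)+\kappa Q_{kk}\big]+\frac{\kappa^2\rho S}{25}.\tag{16}$$
Each of $\theta(\bar u)$, $\theta'(\bar u)$ and $\rho$ is $O(\ell)$. Thus $\lambda(\rho)+1\le C_1\ell^2$, where $C_1$ depends only on $\sigma$.

**Step 5: The remaining bits.** Let $i\le q$, $k=k_i$ and $v=v^i$. By (10), $\kappa^2b_i\le1.34\,\ell$. Apply (8) with $x=\kappa v_j$, together with Lemma 2(ii) and $|(Qv)_k|^2\le Q_{kk}\,v^\top Qv$:
$$E_k\ge\ell+\frac{\Lambda Q_{kk}}2-\kappa(Qv)_k-\kappa^2b_i\log2\ge0.07\,\ell-\frac{v^\top Qv}{2\Lambda}.$$
If $v^\top Qv\le\Lambda\ell/10$, then $e^{E_k}\ge e^{0.02\ell}\ge C_1\ell^2$ for large $C$. Otherwise, $\kappa\,v^\top Qv/(2b_i)\ge\kappa^3\Lambda/27\ge C_1\ell^2$ for large $C$. Since $G_{kk}\ge Q_{kk}$, in both cases
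$$F_k\ge\lambda(\rho)+1+\kappa Q_{kk}-\frac\kappa2\cdot\frac{v^\top Qv}{b_i}.\tag{17}$$

**Step 6: The minimum and the equality case.** The vectors $v^i/\sqrt{b_i}$ are orthonormal, so $\sum_i(v^i)^\top Qv^i/b_i\le\operatorname{tr}Q$. Add (16) and (17), and use (11) and the fact that $\lambda$ is affine:
$$\frac\kappa\beta\mathcal L(W)\ge K\theta(\bar u)+q+\frac\kappa2\operatorname{tr}Q+\frac{\kappa^2\rho S}{25}.$$
By (9) and $\tau=\kappa\bar u/(1+\bar u)$,
$$\theta(\bar u)=(1+\bar u)\big[1+\ell-\log(1+\bar u)-(b-1)H(\tau)\big]=1+\bar u+\kappa r_\star=\frac\kappa\beta f(r_\star).$$
Hence $\mathcal L\ge Kf(r_\star)$. Every signed simplex watermark in $\mathcal U^\perp$ with squared norms $r_\star$ attains this value.

Conversely, a minimizer has $q=0$, $Q=0$ and $S=0$. It therefore lies in $\mathcal U^\perp$ and has $P_{kk}=1/b$ for all $k$. Equality in (14) for $n=2$ forces $P_{kj}\in\{0,\pm1/b\}$, so any two columns of $P$ are either orthogonal or equal up to sign. Since $\sum_jP_{kj}^2=1/b$, each class of parallel columns has exactly $b$ members.

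Equality in (8) gives $G_{kj}=-r_\star bP_{kj}/(b-1)$ for $j\ne k$. Then $(GP)_{kk}=0$ gives $G_{kk}=r_\star$. Thus $G=\frac{r_\star b}{b-1}(I-P)$, which is the Gram matrix of a signed simplex watermark. ∎
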